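# The Error of Comparison Based Nearest Neighbor Search Is Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A comparison tree splits a data set recursively by asking which of two random pivots is closer to each point. The known bound on its nearest neighbor error needs an expansion condition on every possible node, and this condition fails even for uniform samples from a square. We determine the error without any such condition. Let the data and the query be drawn from an arbitrary density on a $d$-dimensional manifold, and let $n_0$ be the leaf size. As the sample grows, the probability of missing the exact nearest neighbor converges to a limit that depends only on $d$ and $n_0$. Up to absolute constants, this limit is $\min\{1,d\,n_0^{-1/d}\}$. For any leaf size, a bounded number of independent trees makes the limiting error arbitrarily small. For log-concave distributions we also bound the error at every sample size.

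## 1 INTRODUCTION

In comparison-based learning, an algorithm never sees coordinates or distances. It may only ask whether a point $x$ is closer to $y$ than to $z$. Several data structures find nearest neighbors from such **triplet comparisons**, under growth or disorder conditions on the data (Goyal et al., 2008; Lifshits and Zhang, 2009; Houle and Nett, 2015).

The simplest one is the comparison tree of Uhlmann (1991). Haghiri, Ghoshdastidar and von Luxburg (2017) found in experiments that it is about as accurate as trees that use coordinates. They also bounded its error in terms of a *strong expansion rate* $\tilde c$, which must control every set that could become a node. They asked whether their conditions can be weakened, and whether they hold for samples from a nice space.

The difficulty is that each split is drawn from a cell which the earlier splits have shaped. Dasgupta and Sinha (2015) analyze random projection trees and spill trees, where the split directions are independent of the data. Bazzani and Dasgupta (2026) study k-d trees. For comparison trees, Haghiri, Garreau and von Luxburg (2018) show that the cells of an idealized tree shrink when the density on a cube is bounded away from zero. This does not say whether a query stays with its nearest neighbor.

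Our first contribution is a limit theorem for the unmodified algorithm: its error forgets the density, the curvature and the ambient dimension. Our second contribution is the order of the limit, with matching bounds in both the leaf size and the dimension. It is the order that Dasgupta and Sinha obtain as an upper bound for spill trees, which use coordinates and overlapping splits. Our third contribution is a finite-sample bound for all log-concave distributions.

The proofs rest on the fact that the tree repairs its own cells. Two random pivots tend to lie along a long direction of a cell, so the cut between them creates little new boundary. Markov chains of cell shapes under random splitting also appear in stochastic geometry (Schreiber and Thäle, 2011).

## 2 COMPARISON TREE

Let $S$ be a set of $n$ points in a metric space $(\mathcal X,\operatorname{dist})$, and let $n_0\ge1$. We use the two algorithms of Haghiri et al. (2017).

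**Construction.** The root is $S$. A node with at most $n_0$ points is a leaf. In any other node, two distinct pivots $x,y$ are drawn uniformly. The points $z$ with $\operatorname{dist}(z,x)\le\operatorname{dist}(z,y)$ form one child, and the remaining points form the other. Pivots stay in the children and may be drawn again.

**Search.** A query $Q$ descends by the same rule, and the closest point of its leaf is returned.

The search *fails* if this leaf does not contain the nearest neighbor $x_Q$ of $Q$ in $S$.

## 3 THEORETICAL ANALYSIS

### 3.1 Sampling Conditions

Throughout, $d\ge2$, and $\mathcal X$ is one of the following:

1. a smooth embedded $d$-dimensional submanifold of some $\mathbb R^D$, with the Euclidean distance (for example, $\mathbb R^d$ itself);
2. a compact smooth $d$-dimensional Riemannian manifold without boundary, with the geodesic distance.

The sample $S=\{Z_1,\dots,Z_n\}$ and the query $Q$ are i.i.d. with a law $\mu$ that has a density with respect to volume. We assume nothing about its smoothness, support or tails.

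Let $\xi_n$ be the probability of failure given $S$ and $Q$. The overall error probability is $\mathsf E\xi_n$.

### 3.2 Main Results

**Theorem 1 (Universal error probability).** *For fixed $n_0$, the variable $\xi_n$ converges in distribution as $n\to\infty$. The law of the limit $\xi$ depends only on $d$ and $n_0$, and $\xi<1$ almost surely. In particular, the error probability converges to a number $p_d(n_0)$ that does not depend on $\mathcal X$ or $\mu$.*

**Theorem 2 (Order of the error).** *There are absolute constants $c,C>0$ such that for all $d\ge 2$ and $n_0\ge1$,*
$$c\,\min\{1,\;d\,n_0^{-1/d}\}\;\le\;p_d(n_0)\;\le\;C\,d\,n_0^{-1/d}.$$

**Corollary 3 (Number of triplet comparisons).** *Let $0<\varepsilon<c$. For a single tree to have limiting error at most $\varepsilon$, leaf size $(Cd/\varepsilon)^d$ is sufficient and leaf size $(cd/\varepsilon)^d$ is necessary. For any leaf size, the same error is achieved by searching $M=M(d,n_0,\varepsilon)$ independent trees. In both cases a query uses $O(\log n)$ comparisons in probability.*

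The claim on $M$ trees holds because their error converges to $\mathsf E\xi^M$. The number of comparisons follows from Lemmas 6 and 10 below, applied with a large constant leaf size.

**Theorem 4 (Finite samples).** *There is an absolute constant $C$ such that for every log-concave density on $\mathbb R^d$ and all $n,n_0$,*
$$\mathsf E\xi_n\le C\,d^{3/2}\,n_0^{-1/d}.$$

Table 1 compares these results with earlier ones. Its first two rows are Theorem 10 of Dasgupta and Sinha (2015), at a fixed confidence level and with $d$ the doubling exponent. Those two bounds hold for each fixed query and finite $n$, whereas our query is random.

*Table 1: Probability of missing the nearest neighbor*

| Method | Access | Assumption | Error |
|---|---|---|---|
| RP tree | coordinates | doubling measure | $O((d+\log n_0)\,n_0^{-1/d})$ |
| Spill trees | coordinates | doubling measure | $O(d\,n_0^{-1/d})$ |
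| Haghiri et al. (2017) | triplets | conditions on all nodes | $O(\tilde c^{\,2}n_0^{-\alpha})$ |
| Theorems 1 and 2 | triplets | any density, $n\to\infty$ | $\Theta(\min\{1,d\,n_0^{-1/d}\})$ |
| Theorem 4 | triplets | log-concave density | $O(d^{3/2}n_0^{-1/d})$ |

**Remark 5.** These theorems cannot be obtained by bounding $\tilde c$. Fix $k$ and take a uniform sample from a cube. With probability tending to one, some sample point has no neighbor within distance $n^{-1/d}$ and $k$ neighbors within twice that distance. Hence $\tilde c\to\infty$ in probability.

The convergence in Theorem 1 is also not uniform in $\mu$. In the plane, put mass $1/(2n)$ on each of $n$ tiny discs centered on the vertical axis. Put mass $1/4$ on each of two much smaller discs at $(\pm1,0)$. With constant probability the first cut nearly halves all discs on the axis, so the error is bounded below for every $n_0<n$.

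#### 3.2.1 Reduction to Independent Pivots

The *ideal path* is the branch containing $Q$ in the continuous tree of Haghiri et al. (2018). Put $A_0=\mathcal X$. At step $t$, draw pivots $X_t,Y_t$ independently from $\mu_t=\mu(\cdot\mid A_t)$, and let $A_{t+1}$ be the part of $A_t$ on the side of $Q$.

Let $\mathcal F_t$ record the pivots and the sides taken before step $t$. Given $\mathcal F_t$, the points $Q,X_t,Y_t$ are i.i.d. with law $\mu_t$. Let $m_t=\mu(A_t)$, and let $u_t$ count the earlier pivots that lie in $A_t$. Define
$$\sigma(v)=\min\{t:m_t\le v\},\qquad \Lambda(v)=u_{\sigma(v)}+v\sum_{t<\sigma(v)}\frac{1+u_t}{m_t}.$$

To realize the path, extend the sample to an infinite i.i.d. sequence and scan it once. The pivots of step $t$ are the next two points that lie in $A_t$. Let $T$ be the index of the last pivot used before time $\sigma(v)$. Given $Q$ and the path up to $\sigma(v)$, the waiting times are geometric, so
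$$\mathsf E T=2\sum_{t<\sigma(v)}m_t^{-1}\le 2\Lambda(v)/v. \tag{1}$$
Under the same conditioning, the points after index $T$ are i.i.d. with law $\mu$ and independent of $T$. Among the first $T$ points, only pivots can lie in $A_{\sigma(v)}$.

**Lemma 6 (Coupling).** *Let $v=n_0/(4n)$. The search can be coupled with the ideal path so that, given $Q$ and the path up to $\sigma(v)$, the following has probability at least $1-C(1+\Lambda(v))/n_0$: the leaf reached is $S\cap A_\ell$ for some $\sigma(16v)\le\ell\le\sigma(v)$. Here $C$ is absolute.*

Call step $t$ *balanced* if, given $\mathcal F_t$, both sides have $\mu_t$-mass at least $c_0$ with probability at least $c_0$.

**Lemma 7 (Balanced steps).** *Let $\tau\le\zeta$ be stopping times such that all steps $\tau\le t<\zeta$ are balanced. Let $\sigma=\sigma(v)$ and $0<\theta\le1$. Given $\mathcal F_\tau$, and on $\{\tau<\sigma\}$, the following hold with $C=C(c_0)$.*

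- *(a) $\mathsf E\sum_{\tau\le t<\sigma\wedge\zeta}m_t^{-\theta}\le Cv^{-\theta}/\theta$, and the expected number of terms is at most $C\log(2/v)$.*
- *(b) $\mathsf P(m_\sigma\le\varepsilon v,\ \sigma\le\zeta)\le C\varepsilon$.*
- *(c) $\mathsf E[\Lambda(v);\,\sigma\le\zeta]\le C+o(1)$ as $v\to0$. The term $o(1)$ is absent if $\tau=0$.*
- *(d) $\mathsf E[(m_t/m_\tau)^\theta;\,t\le\zeta]$ decays geometrically in $t-\tau$. So does $\mathsf P(x\in A_t,\ t\le\zeta)$ for any given point $x$.*

*Proof of Lemma 6.* In a node $S\cap A_t$ with $N$ points, the algorithm draws an old pivot with probability at most $2u_t/N$. Otherwise it draws a uniform pair of the other points. Their relative order in the sequence is uniform given the history, so we may let it take the first two. The search then follows the ideal path until it stops or reuses a pivot.

Write $\sigma=\sigma(v)$ and $\Lambda=\Lambda(v)$. By (1), $T\le n/2$ except with probability $16\Lambda/n_0$. In that case Chebyshev's inequality gives $|S\cap A_t|>nm_t/4$ for all $t<\sigma$, except with probability $\sum_{t<\sigma}8/(nm_t)\le32\Lambda/n_0$. The search then does not stop before $\sigma(16v)$. It reuses a pivot before $\sigma$ with probability at most $\sum_{t<\sigma}8u_t/(nm_t)\le32\Lambda/n_0$.

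Finally, $|S\cap A_\sigma|$ is dominated by $u_\sigma+\operatorname{Bin}(n,v)$. This exceeds $n_0$ with probability at most $(2\Lambda+4)/n_0$. ∎

*Proof of Lemma 7.* At a balanced step, with probability at least $c_0$, both sides have relative mass at most $1-c_0$. This gives (d). It also shows that $m_t$ spends a bounded expected time in each dyadic interval, which gives (a). Since
$$\mathsf P(m_{t+1}\le w\mid\mathcal F_t)\le 2w/m_t, \tag{2}$$
part (b) follows from (a).

For (c), let $\psi_t=u_tm_t^{-1/2}$. An old pivot on a side of relative mass $p$ stays with probability $p$, so it contributes $p^{1/2}m_t^{-1/2}$ to the mean of $\psi_{t+1}$. Therefore
$$\mathsf E[\psi_{t+1}\mid\mathcal F_t]\le(1-c)\psi_t+2m_t^{-1/2}.$$
By (a), $\mathsf E\sum_{\tau\le t<\sigma\wedge\zeta}\psi_t\le C(\psi_\tau+v^{-1/2})$. For $t<\sigma$ we have $u_t/m_t\le v^{-1/2}\psi_t$, and the terms with $t<\tau$ contribute $o(1)$. This bounds the sum in $\Lambda(v)$. The term $u_\sigma$ is bounded by the same estimate, using $u_{t+1}\le u_t+1$ and (2) with $w=v$. ∎

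#### 3.2.2 Proof of Theorem 1

For pivots $x\ne y$ in a coordinate chart, put $\mathbf e=(y-x)/|y-x|$ and
$$g(z)=\frac{\operatorname{dist}(x,z)^2-\operatorname{dist}(y,z)^2}{2|x-y|}.$$
The point $z$ goes to $x$ exactly when $g(z)\le0$. A *good chart* is an open ball $U$ of diameter at most one, in normal coordinates, such that for all $x\neq y$ and $z$ in $U$,
$$|\nabla g(z)-\mathbf e|\le\tfrac1{100d},\qquad \|\nabla^2g(z)\|\le C,\qquad \Big|g(z)-\big\langle z-\tfrac{x+y}2,\mathbf e\big\rangle\Big|\le\frac{|x-y|+|z-x|}{100d}. \tag{3}$$
Every sufficiently small such ball is good. Indeed, $\operatorname{dist}^2$ is smooth near the diagonal, and its mixed second derivative at the center is $-2I$. By (3), a point of $U$ within $|x-y|/4$ of a pivot goes to that pivot.

In this subsection, constants may depend on $d$ and on the chart. We write $f$ for the density in the chart, $|K|$ for volume and $|\partial K|$ for surface area. For a cell $A$, a convex set $K\subseteq U$ and a number $a>0$, define the *defect*
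$$\Delta(A;K,a)=\big\|\,\mu|_A-a\operatorname{vol}|_K\big\|\,/\,\mu(A),$$
where $\|\cdot\|$ is the total variation norm. Let $\gamma=1/(4d)$. Let $B_w$ be the largest open metric ball around $Q$ with mass at most $w$. Its mass is exactly $w$ once $w$ is small.

We prove the theorem using four lemmas.

**Lemma 8 (Localization).** *Almost surely $X_t,Y_t\to Q$, and $\mu_t(B(Q,\delta))\to1$ for every $\delta>0$.*

**Lemma 9 (A nearly convex cell appears).** *Fix a good chart $U$ and $\eta>0$. Let $E_r$ be the event that $\Delta(A_t;K,a)\le\eta$ for some $t$, some $a$, and some convex $K\subseteq U$ that lies in a ball of radius $r$ and has $|K|\ge r^{d+\gamma}$. Then $\mathsf P(\{Q\in U\}\setminus E_r)\to0$ as $r\to0$.*

**Lemma 10 (Cells stay round).** *For every $\varepsilon>0$ there is $\kappa>0$ such that, for every $\eta>0$ and all sufficiently small $v$, with probability at least $1-\varepsilon$,*
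$$\Lambda(v)\le1/\kappa,\qquad \sigma(v)\le\kappa^{-1}\log(1/v),\qquad \mu(B_{\kappa v}\setminus A_{\sigma(v)})\le\eta v .$$
*Moreover, almost surely every pivot eventually leaves the cell $A_t$.*

**Lemma 11 (Neighbors stay with the query).** *For every $\varepsilon>0$ there is an integer $L$ with the following property. For all large $n_1$, all $\delta>0$, and all $n$ large enough in terms of these, with probability at least $1-\varepsilon$ the first node of the search with at most $n_1$ points lies in $B(Q,\delta)$ and contains the $\lfloor n_1/L\rfloor$ nearest neighbors of $Q$.*

We first finish the proof of the theorem, by a regeneration argument in the manner of Doeblin. Given $S$ and $Q$, the visited nodes $N_0=S,N_1,\dots$ form a Markov chain that is absorbed at a leaf. Let $h(N)$ be the probability of failure when the chain starts at $N$. Then $h(N_t)$ is a martingale in $[0,1]$, and $h(S)=\xi_n$. Hence
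$$\sum_t\mathsf E\big(h(N_{t+2d})-h(N_t)\big)^2\le2d. \tag{4}$$

Let $S_k$ be the $k$ nearest neighbors of $Q$. Use normal coordinates at $Q$, scaled so that the $(k+1)$-st neighbor is at distance one. Almost surely $Q$ is a Lebesgue point with positive density. So $S_k$ converges in law to $k$ independent uniform points of the unit ball.

Put $\alpha=1/(2d)$ and $\beta=\alpha/(100d)$, and let $\mathbf e_1,\dots,\mathbf e_{2d}$ be the signed coordinate vectors. A *frame* is a sequence of $2d$ pairs $(x_i,y_i)$ from $S_k$ with $x_i\in B(0,\beta)$ and $y_i\in B(\alpha\mathbf e_i,\beta)$. In a good chart centered at $Q$, (3) shows that the $i$-th cut satisfies
$$\big|g(z)-\langle z,\mathbf e_i\rangle+\alpha/2\big|\le(|z|+\alpha)/(10d).$$
Thus it keeps $B(0,\beta)$ and all $B(\alpha\mathbf e_j,\beta)$ with $j\ne i$ on the side of $Q$. Every point of the chart with $|z|\ge0.9$ is removed by some cut, because $\langle z,\mathbf e_i\rangle\ge|z|/\sqrt d$ for some $i$.

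Consequently, if a node $N\supseteq S_k$ lies in the chart, a frame cuts it down to a subset of $S_k$ that *does not depend on $N$*. Let $H_k$ be the average of $h$ over the subsets of $S_k$ cut out by all frames, with $H_k=0$ if there is no frame. It is determined by the comparisons within $S_k\cup\{Q\}$ and by the memberships in the $2d+1$ small balls. So it has a limit law that depends only on $d,n_0,k$.

Fix $\varepsilon$ and take $L$ from Lemma 11. Take large $k_1,\dots,k_J$ with $k_{j+1}>Lk_j$. Let $\ell_j$ be the first time at which the node has at most $Lk_j$ points. Let $G_j$ be the event that

- $N_{\ell_j}$ contains $S_{k_j}$ and lies in a good chart centered at $Q$, and
- each of the small balls contains at least $\beta^dk_j/2>n_0$ points of $S_{k_j}$.

For large $n$ we have $\mathsf P(G_j)\ge1-3\varepsilon$. On $G_j$ there are at least $(\beta^dk_j/2)^{4d}$ frames, and the next $2d$ steps follow any given one with probability at least $(Lk_j)^{-4d}$. Put $\pi=(\beta^d/(2L))^{4d}$. By Jensen's inequality, on $G_j$,
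$$\mathsf E\big[(h(N_{\ell_j+2d})-h(N_{\ell_j}))^2\mid S,Q,N_{\ell_j}\big]\ge\pi\,\big(H_{k_j}-h(N_{\ell_j})\big)^2 .$$
The times $\ell_j$ for which $G_j$ occurs are distinct, since the node sizes lie in disjoint intervals. Also $\xi_n=\mathsf E[h(N_{\ell_j})\mid S,Q]$. Therefore (4) gives
$$\frac1J\sum_{j=1}^J\mathsf E\,|\xi_n-H_{k_j}|\le3\varepsilon+\sqrt{\frac{2d}{\pi J}} .$$

Choose $J$ so that the right side is at most $4\varepsilon$. For large $n$, the law of $\xi_n$ is then within Wasserstein distance $5\varepsilon$ of a law that depends only on $d,n_0,k_1,\dots,k_J$. Hence the laws of $\xi_n$ form a Cauchy sequence. For any two pairs $(\mathcal X,\mu)$ we may use the same $L,J,k_j$, so the limits agree.

Finally, suppose a node with at most $n_1$ points contains $x_Q$. With probability at least $n_1^{-n_1}$, the point $x_Q$ is the first pivot at every later step, and then the search succeeds. By Lemma 11, $\mathsf P(\xi_n>1-n_1^{-n_1}/2)\le2\varepsilon$ for large $n$. Thus $\xi<1$ almost surely. This proves Theorem 1.

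We now prove the four lemmas.

*Proof of Lemma 8.* Let $\mu_\infty$ be the law of $Q$ given $\mathcal F_\infty$. Almost surely $\mu_t(B)\to\mu_\infty(B)$ for all balls $B$ in a countable base. Suppose $\mu_\infty$ is not a point mass. Then there are two such balls of positive $\mu_\infty$-mass whose distance exceeds both diameters. By the conditional Borel–Cantelli lemma, some step has one pivot in each ball. That step removes one of the balls entirely, a contradiction. So $\mu_\infty=\delta_Q$, which gives the second claim.

Next consider the steps with $\operatorname{dist}(X_t,Q)<\delta/10$ and $\operatorname{dist}(Y_t,Q)\ge\delta$. If $s<t$ are two such steps, then $Y_t$ lies on the side of $X_s$, so
$$\operatorname{dist}(Y_t,Y_s)\ge\operatorname{dist}(Y_t,Q)-\delta/10\ge0.9\,\delta. \tag{5}$$
In a compact space there are therefore finitely many such steps. In $\mathbb R^D$, infinitely many would give a subsequence $Y_t\to\infty$ whose directions from $Q$ converge to some $\mathbf e$. Fix $s$ in it with $\langle Y_s-Q,\mathbf e\rangle\ge\delta/2$. Then $|Y_t-Y_s|-|Y_t-Q|$ has limit at most $-\delta/2$, which contradicts (5).

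Apply the conditional Borel–Cantelli lemma in the filtration enlarged by $Q$. Since $\mu_t(B(Q,\delta/10))\to1$, it gives $\sum_t\mu_t(B(Q,\delta)^c)<\infty$. A second application shows that only finitely many pivots lie outside $B(Q,\delta)$. ∎

The next two proofs use two elementary facts about a convex body $K$. A hyperplane section has area at most $|\partial K|$, and at most $d|K|/w$, where $w$ is the width in the normal direction. The points of $K$ within distance $\rho$ of the boundary have volume at most $\rho|\partial K|$.

*Proof of Lemma 9.* Assume first that $\mu(U)=1$, and regard $U$ as the whole space. Balls are coordinate balls intersected with $U$. Fix a small $\delta>0$. Let $\tau(r)$ be the first time at which some ball of radius $r$ has $\mu_t$-mass at least $1-\delta$. Only constants written $C_\delta$ depend on $\delta$.

**Step 1: a crude bound.** We show that, for every initial density on $U$,
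$$\mathsf E\,\#\{t<\tau(r):|X_t-Y_t|<r\}\le\delta\,\mathsf E\tau(r)+C_\delta,\qquad \mathsf E\tau(r)\le C\log(2/r)+C_\delta. \tag{6}$$

Use a grid of cubes of diameter $r/100$. Call a step $t<\tau(r)$ *heavy* if some cube has $\mu_t$-mass at least $\delta'=\delta/C$. At a step that is not heavy, $|X_t-Y_t|<r$ has probability at most $\delta$.

At a heavy step, mass more than $\delta$ lies at distance at least $r$ from the center of the heavy cube. So some cone with this apex and angular diameter $1/10$ contains mass at least $\delta/C$ at such distances. With probability at least $c\delta'\delta^2$, the pivot $X_t$ lies in the cube, both $Y_t$ and $Q$ lie in that part of the cone, and $Q$ is the farther of the two. By (3), $Q$ then goes to $Y_t$ and the whole cube is removed.

The vector of cube masses is a martingale in the unit ball of $\ell^2$. Its squared increments have total expectation at most one. Hence the expected number of heavy steps is at most $C_\delta$, which proves the first inequality.

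By exchangeability, given $\mathcal F_t$,
$$\mathsf P(|X_t-Y_t|\ge r)\le2\,\mathsf P\big(|X_t-Y_t|\ge\max\{r,|X_t-Q|\}\big).$$
Suppose the last event occurs with $|X_t-Y_t|\in[s,2s]$. Then the discarded pivot lies within $4s$ of $Q$, and the ball of radius $s/4$ around it is removed. By packing, this happens at most $C$ times for each dyadic $s$. So the expected number of steps with $|X_t-Y_t|\ge r$ is at most $C\log(2/r)$. Add the two bounds, with $\tau(r)\wedge k$ in place of $\tau(r)$, and let $k\to\infty$. This gives the second inequality.

**Step 2: the correct exponent.** Let $\mathcal E(r)=\mathsf E\log(1/m_{\tau(r)})$. It is at most $\mathsf E\tau(r)\log2$. Let $r'=r^{3/2}$ and $\rho=\delta r'$, with $r$ so small that $r^2\ll\rho$.

Let $B$ be a ball that witnesses $\tau(r)$. For $t\ge\tau(r)$, let $W_t$ be the volume of the $\rho$-neighborhood in $\mathbb R^d$ of $\operatorname{conv}(A_t\cap B)$. If $A_t\cap B$ is empty, use the volume of a ball of radius $\rho$. Then $W_t$ is nonincreasing, and $\log W_t$ falls by at most $d\log(2r/\rho)$ in total.

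Let $p_\pm$ be the relative masses of the two sides of a cut, and $W_\pm$ the resulting volumes. By concavity of the logarithm,
$$\sum_\pm p_\pm\log\frac1{p_\pm}\le\sum_\pm p_\pm\log\frac{W_t}{W_\pm}+\log\frac{W_++W_-}{W_t}. \tag{7}$$
The last term is always at most $\log2$.

Call a step *regular* if both pivots lie in $B$ and $|X_t-Y_t|\ge r'$. On $B$, the function $g$ is within $Cr^2$ of an affine function. Hence the two new neighborhoods overlap only in a slab of width $4\rho$. At a regular step, the old neighborhood has width at least $r'/2$ across this slab. So the last term of (7) is at most $8d\delta$.

We count the irregular steps between $\tau(r)$ and $\tau(r')$. Those with close pivots are bounded by (6). The martingale $\mu_t(B^c)$ starts at a value at most $\delta$, so it exceeds $\sqrt\delta$ with probability at most $\sqrt\delta$. Until it does, a step has a pivot outside $B$ with probability at most $2\sqrt\delta$. Afterwards, (6) bounds the expected number of remaining steps. In all, the expected number of irregular steps is at most $C\sqrt\delta\log(1/r)+C_\delta$.

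Summing (7) gives
$$\mathcal E(r^{3/2})\le\mathcal E(r)+\big(d/2+C\sqrt\delta\,\big)\log(1/r)+C_\delta .$$
Iterating this, we obtain $\limsup_{r\to0}\mathcal E(r)/\log(1/r)\le d+C\sqrt\delta$.

Write $A=A_{\tau(r)}$ and $m=\mu(A)$. With probability at least $1-\delta$ we have $Q\in B$. In that case $m\le2\mu(B(Q,2r))$, which is almost surely $O(r^d)$. So the nonnegative variable $\log(1/m)/\log(1/r)$ is at least $d-\delta$ with probability $1-\delta-o(1)$. Comparing with its mean gives
$$\mathsf P\big(m<r^{d+\gamma/2}\big)\le C\sqrt\delta+o(1). \tag{8}$$

**Step 3: the convex set.** On $B$, each earlier cut is within $Cr^2$ of a hyperplane. Move each of these hyperplanes outward by $Cr^2$, and intersect the resulting half-spaces with $B$. This gives a convex set $K\supseteq A\cap B$. Every point of $K\setminus A$ is within $2Cr^2$ of $\partial K$, so $|K\setminus A|\le Cr^{d+1}$. Outside the event in (8), this is $o(m)$.

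Choose a continuous, compactly supported $\varphi\ge0$ with $\int|f-\varphi|\le\delta^2$. The process $m_t^{-1}\int_{A_t}|f-\varphi|$ is a nonnegative supermartingale, and $\mathsf P(\varphi(Q)=0)\le\delta^2$. Put $a=\varphi(Q)$. With probability $1-C\delta-o(1)$, we have $\int_A|f-\varphi|\le\delta m$, $a>0$, and $|\varphi-a|\le\delta a$ on $B$.

Together these give $\Delta(A;K,a)\le C\delta$ and $|K|\ge m/(2\max\varphi)\ge r^{d+\gamma}$, with probability $1-C\sqrt\delta-o(1)$. Since $\delta$ is arbitrary, the lemma holds when $\mu(U)=1$.

**Step 4: general $\mu$.** By Lemma 8, on $\{Q\in U\}$ there is almost surely a time $s$ from which all pivots lie in $U$. Fix $s$ and condition on $\mathcal F_s$. Restricted to this event, the law of $Q$ and the later path is dominated by the corresponding law for $\mu(\cdot\mid A_s\cap U)$, because each sampling density only increases. So the conclusion holds for the measures $\mu|_{A_t\cap U}$, with $\eta/2$ in place of $\eta$.

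The time $t$ in that conclusion tends to infinity as $r\to0$, since each $\mu_t$ is nonatomic. As $\mu_t(U)\to1$, the mass outside $U$ adds only $o(1)$ to the defect. ∎

*Proof of Lemma 10.* Finitely many good charts cover all but an arbitrarily small mass. It therefore suffices to work on $\{Q\in U\}$ for one chart and to lose probability $C\varepsilon$. We may assume that $\eta\le\varepsilon$ is small.

Let $\tau$ be the first time at which the cell is as in Lemma 9 with defect at most $\eta^2$. Let $K_\tau$ and $a$ be the corresponding set and level. At each later step, replace $g$ by its linearization at the centroid of $K_t$. Cut $K_t$ by the resulting hyperplane, and let $K_{t+1}$ be the part corresponding to the side that $Q$ takes.

Put $\Delta_t=\Delta(A_t;K_t,a)$. Let $\zeta$ be the first time $t>\tau$ at which $\Delta_t>\eta$ or a pivot of step $t-1$ lies outside $U$. Write $V_t=|K_t|$ and $\Gamma_t=|\partial K_t|$. For $\tau\le t<\zeta$ we have $aV_t/m_t\in[1-\eta,1+\eta]$.

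**Step 1: the steps are balanced.** Shrink $K_t$ by the factor $1/10$ toward each endpoint of a diameter. Both copies have $\mu_t$-mass at least $10^{-d}/2$. If one pivot falls in each copy, the cut separates the copies, by (3). So Lemma 7 applies between $\tau$ and $\zeta$.

**Step 2: the shape improves.** For $b\in\{1/(2d),1/d\}$, let $\Phi_t=(\Gamma_tV_t^{b-1})^{1/2}$. We claim that for $\tau\le t<\zeta$,
$$\mathsf E[\Phi_{t+1};\,t+1<\zeta\mid\mathcal F_t]\le(1-c)\Phi_t+CV_t^{(b-1/d)/2}. \tag{9}$$

Fix the pivots. A side on which $t+1<\zeta$ has $V_\pm\ge p_\pm V_t/(1+3\eta)$. By Cauchy–Schwarz, the average over the side taken is at most
$$(1+2\eta)\,V_t^{(b-1)/2}\,(\Gamma_++\Gamma_-)^{1/2}\,\big(p_+^{1+b}+p_-^{1+b}\big)^{1/2}.$$
The last factor is at most one, and by Step 1 its mean is at most $1-c$. We always have $\Gamma_++\Gamma_-\le2\Gamma_t$.

Let $\lambda>0$. Except with probability $3\eta+4d\lambda$, both pivots lie in $K_t$ at distance at least $\lambda\operatorname{diam}K_t\ge\lambda V_t^{1/d}$. The new face then has area at most $(2d/\lambda)V_t^{1-1/d}$, so
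$$\Gamma_++\Gamma_-\le\Gamma_t+(4d/\lambda)V_t^{1-1/d}.$$
Taking $\lambda$ and $\eta$ small in terms of $d$ proves (9).

**Step 3: the defect stays small.** The true cut and its linearization disagree only in a slab of width $C(\operatorname{diam}K_t)^2$. By the triangle inequality, on steps with both pivots in $U$, the conditional mean of $\Delta_{t+1}$ is at most $\Delta_t+\epsilon_t$, where
$$\epsilon_t=C\min\{1,(\operatorname{diam}K_t)^2\,\Gamma_t/V_t\}.$$

The inradius of $K_t$ is at least $V_t/\Gamma_t$, so $\operatorname{diam}K_t\le CV_t(\Gamma_t/V_t)^{d-1}$. Take $b=1/d$ and $\theta=1/(8d-4)$. Then
$$\epsilon_t\le C\min\{1,V_t^{1/d}\Phi_t^{4d-2}\}\le CV_t^{\theta/d}\Phi_t^{1/2}.$$
We have $V_\tau\le Cr^d$ and $\Phi_\tau\le Cr^{-\gamma/2}$. By (9), $\mathsf E[\Phi_t;\,t<\zeta\mid\mathcal F_\tau]\le Cr^{-\gamma/2}$ for all $t\ge\tau$. Cauchy–Schwarz and Lemma 7(d) give
$$\mathsf E\Big[\sum_{\tau\le t<\zeta}\epsilon_t\,\Big|\,\mathcal F_\tau\Big]\le Cr^{\theta-\gamma/4},$$
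which tends to zero with $r$.

By the maximal inequality for supermartingales, the defect causes a stop with probability at most $(\eta^2+o(1))/\eta$. On $\{Q\in U\}$, a pivot outside $U$ causes a stop with probability $o(1)$, by Lemma 8 and because $\tau\to\infty$ as $r\to0$. Using Lemma 9, we can now fix $r$ so that $\tau<\infty$ and $\zeta=\infty$ on $\{Q\in U\}$, except with probability $3\eta$.

**Step 4: conclusion.** Let $v\to0$ and $\sigma=\sigma(v)$. The claims on $\Lambda(v)$, on $\sigma(v)$ and on old pivots follow from Lemma 7.

Now take $b=1/(2d)$. By (9) and Lemma 7(a),
$$\mathsf E[\Phi_\sigma;\,\sigma<\zeta\mid\mathcal F_\tau]\le\Phi_\tau+C(v/a)^{-1/(4d)}.$$
Together with Lemma 7(b), this shows that $\Phi_\sigma\le\varepsilon^{-1}(v/a)^{-1/(4d)}$ and $V_\sigma\ge\varepsilon v/(2a)$, except with probability $C\varepsilon+o(1)$. In that case
$$\Gamma_\sigma/V_\sigma=\Phi_\sigma^2\,V_\sigma^{-1/(2d)}\le2\varepsilon^{-3}(v/a)^{-1/d}.$$

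Put $\rho=\varepsilon^4(v/a)^{1/d}$. At most a fraction $2\varepsilon$ of $K_\sigma$ lies within $\rho$ of its boundary. Since $Q$ has law $\mu_\sigma$ given $\mathcal F_\sigma$, the coordinate ball $B(Q,\rho)$ lies in $K_\sigma$, except with probability $C\varepsilon$.

Because $\Delta_\tau\le\eta^2$, we have $f(Q)\in[a/2,2a]$ except with probability $2\eta^2$. Also $|K_\sigma\setminus A_\sigma|\le\eta v/a$. As $Q$ is a Lebesgue point,
$$\mu\big(B(Q,\rho)\setminus A_\sigma\big)\le2\eta v+o(v),$$
and $B(Q,\rho)\supseteq B_{\kappa v}$ for $\kappa=c\varepsilon^{4d}$. No constant here depends on $\eta$ or $r$. Replacing $\eta$ by $\eta/3$ finishes the proof. ∎

*Proof of Lemma 11.* Put $v=n_1/(4n)$. Take $\kappa$ from Lemma 10, and let $\eta=\varepsilon/n_1$. By Lemma 6 with leaf size $n_1$, if $n_1$ is large, then with probability at least $1-2\varepsilon$ the node lies between $S\cap A_{\sigma(v)}$ and $S\cap A_{\sigma(16v)}$.

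Let $\kappa'=\varepsilon^2\kappa/2$ and $B=B_{\kappa'v}$. By (1), $T\le i_0:=2/(\varepsilon\kappa v)$ except with probability $2\varepsilon$. The first $i_0$ points avoid $B$ except with probability $i_0\kappa'v=\varepsilon$. On the event of Lemma 10, the sample points after index $T$ avoid $B\setminus A_{\sigma(v)}$ except with probability $n\eta v\le\varepsilon$. So the node contains $S\cap B$. For large $n_1$, this set has at least $\kappa'n_1/8$ points with probability at least $1-\varepsilon$. We take $L\ge8/\kappa'$.

A sample point in $A_{\sigma(16v)}$ is either an earlier pivot or comes after all earlier pivots in the sequence. Only finitely many pivots lie outside $B(Q,\delta)$, and each of them eventually leaves the cell. The conditional expected number of later points in $A_{\sigma(16v)}\setminus B(Q,\delta)$ is at most $4n_1\,\mu_{\sigma(16v)}(B(Q,\delta)^c)$. By Lemma 8 this tends to zero. Rescaling $\varepsilon$ completes the proof. ∎

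#### 3.2.3 Proof of Theorem 2

From now on all constants are absolute. We use four facts about log-concave distributions.

- **(F1)** A log-concave density on $\mathbb R$ with variance $s^2$ is at most $1/s$. It is at least $c/s$ within distance $cs$ of its mean, and each side of the mean has mass at least $1/e$. An isotropic log-concave density on $\mathbb R^2$ is at most $Ce^{-c|x|}$. See Lovász and Vempala (2007).
- **(F2)** For a log-concave vector $W$ and any norm, $\mathsf P\big(\|W\|\le t\,(\mathsf E\|W\|^2)^{1/2}\big)\le Ct$. This is Latała (1999), combined with Borell's comparison of moments.
- **(F3)** A log-concave density $f$ on $\mathbb R^d$ with mean zero has $f(0)\ge e^{-d}\|f\|_\infty$ (Fradelizi, 1997).
- **(F4)** If $W$ is isotropic and log-concave and $M$ is symmetric, then $\operatorname{Var}\langle MW,W\rangle\le8\operatorname{tr}M^2$ (Letwin, 2026, Theorem 1.2). Any absolute constant would suffice, so the KLS theorem (Bizeul et al., 2026) can be used instead.

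**Lemma 12 (One cut).** *Let $X,Y$ be independent with a log-concave density of covariance $\Sigma$. Let $s$ be the standard deviation of this density in the direction $X-Y$. Then*
$$\mathsf E[1/s]\le C\sqrt{d/\operatorname{tr}\Sigma}.$$
*Moreover, the cut is balanced with an absolute constant $c_0$.*

Let $\mu$ be log-concave, $n_0<n$ and $v=n_0/(4n)$. The cells are convex, so every $\mu_t$ is log-concave. By Lemmas 12 and 7, $\mathsf E\Lambda(v)\le C$. By (1), $\mathsf ET\le Cn/n_0$.

Let $\tilde x$ be the nearest neighbor of $Q$ among $Z_{T+1},\dots,Z_{T+n}$. Its index exceeds $n$ with probability at most $\mathsf ET/n$. The event $\{T\ge i\}$ is determined by $Q,Z_1,\dots,Z_{i-1}$. So the index of $x_Q$ is at most $T$ with probability at most
$$\mathsf P(T>n/2)+\frac2n\sum_{i\le n/2}\mathsf P(T\ge i)\le\frac{4\,\mathsf ET}n .$$
Outside these two events, $x_Q=\tilde x$. Lemma 6 now gives
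$$\mathsf P(\tilde x\notin A_{\sigma(16v)})-C/n_0\;\le\;\mathsf E\xi_n\;\le\;\mathsf P(\tilde x\notin A_{\sigma(v)})+C/n_0. \tag{10}$$
In (10) we may treat $\tilde x$ as the nearest neighbor in a sample that is independent of $Q$ and the path.

By Theorem 1, we may compute $p_d(n_0)$ for the uniform distribution on the unit cube. Let $\omega_d$ be the volume of the unit ball, so that $\omega_d^{1/d}\asymp d^{-1/2}$. With probability $1-o(1)$ we can write $\tilde x=Q+w$. Here $w$ is rotation invariant, independent of $Q$ and the path, and satisfies $\mathsf P(|w|>r)=\exp(-n\omega_dr^d)$.

Let $H_t$ be the hyperplane of step $t$, let $\mathbf e_t$ be its unit normal, and let $s_t$ be as in Lemma 12. Among sets of volume $m_t$, the ball has the smallest second moment. So the covariance of $\mu_t$ has trace at least $c\,d\,m_t^{2/d}$, and
$$\mathsf E[1/s_t\mid\mathcal F_t]\le Cm_t^{-1/d}. \tag{11}$$
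This holds whatever the shape of the cell.

**Upper bound.** By (F1), given $\mathcal F_t$ and the pivots, $H_t$ separates $Q$ from $Q+w$ with probability at most $\mathsf E|\langle w,\mathbf e_t\rangle|/s_t\le Cn^{-1/d}/s_t$. By (11) and Lemma 7(a), the sum over $t<\sigma(v)$ has mean at most $Cd\,(nv)^{-1/d}$. With (10), this gives $p_d(n_0)\le Cd\,n_0^{-1/d}$.

**Lower bound.** Let $v'=16v$ and $\sigma=\sigma(v')$, and let $K$ be the closure of $A_\sigma$. We first show that, with probability at least $1/2$,
$$|\partial K|/|K|\ge c\,d\,v'^{-1/d}. \tag{12}$$
The isoperimetric inequality would give only $\sqrt d$ in place of $d$. We gain the remaining factor from a volume bound for intersections of slabs, an idea of Gluskin (1988) and Ball and Pajor (1990).

For $t<\sigma$, let $a_t$ be the area of $K\cap H_t$ divided by $|K|$. Define $a_*$ in the same way for the boundary of the cube. The area of a face divided by the volume of the current cell is a martingale along the path. So (F1) and (11) give, on $\{t<\sigma\}$,
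$$\mathsf E[a_t\mid\mathcal F_t]\le 2\,\mathsf E[1/s_t\mid\mathcal F_t]\le Cm_t^{-1/d}.$$

Put $h_t=1+d^{-1}\log(m_t/v')\ge1$, and define
$$P=[-1,1]^d\cap\bigcap_{t<\sigma}\{x:|\langle x,\mathbf e_t\rangle|\le h_t\}.$$
The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures (Šidák, 1967). Hence $|P|\ge\exp\big(-Cd-C\sum_{t<\sigma}e^{-h_t}\big)$. By Lemma 7(a), $\mathsf E\sum_{t<\sigma}e^{-h_t/2}\le Cd$. So $|P|^{1/d}\ge c$ with probability at least $3/4$.

Minkowski's first inequality states that $\int_{\partial K}h_P\ge d\,|K|^{1-1/d}|P|^{1/d}$, where $h_P$ is the support function of $P$ at the outer normal. On the event above, it gives
$$a_*+\sum_{t<\sigma}a_th_t\ge c\,d\,v'^{-1/d}.$$
For $R\ge2$, the terms with $h_t>R$ have total mean at most
$$Cv'^{-1/d}\;\mathsf E\sum_{t<\sigma}h_te^{-h_t}\mathbf 1\{h_t>R\}\le CRe^{-R/2}\,d\,v'^{-1/d}.$$
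Take $R$ to be a large constant. Markov's inequality then proves (12).

The function $z\mapsto|K\cap(K-z)|/|K|$ is log-concave and equals one at the origin. Its derivative there in the direction $z$ is $-N(z)$, where
$$N(z)=\frac1{2|K|}\int_{\partial K}|\langle z,\mathbf n\rangle|$$
and $\mathbf n$ is the outer normal. Thus $\mathsf P(Q+w\notin K\mid K,w)\ge1-e^{-N(w)}$.

For a uniform unit vector, the mean of $N$ is at least $c|\partial K|/(\sqrt d\,|K|)$. Its root mean square is at most $|\partial K|/(\sqrt d\,|K|)$. Independently of the direction, $|w|\ge c\sqrt d\,n^{-1/d}$ with probability at least $1/e$. By the Paley–Zygmund inequality and (12), $N(w)\ge c\,d\,n_0^{-1/d}$ with probability at least $c$.

Now (10) gives $p_d(n_0)\ge c\min\{1,d\,n_0^{-1/d}\}-C/n_0$. Since $d\ge2$, the last term is absorbed once $n_0$ exceeds an absolute constant. Smaller $n_0$ follow because the error is nonincreasing in $n_0$. This proves Theorem 2.

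*Proof of Lemma 12.* Center the distribution, and put
$$b^2=(X-Y)^\top\Sigma\,(X-Y),\qquad b_*^2=(X-Y)^\top\Sigma^{-1}(X-Y).$$
Then $s=b/|X-Y|$. By Cauchy–Schwarz, $|X-Y|^2\le bb_*$, so $1/s\le(b_*/b)^{1/2}$. Hölder's inequality and (F2) give
$$\mathsf E[1/s]\le(\mathsf Eb_*^2)^{1/4}(\mathsf Eb^{-2/3})^{3/4}\le C\,(d/\operatorname{tr}\Sigma^2)^{1/4}\le C\sqrt{d/\operatorname{tr}\Sigma}.$$

For the second claim, let $a=|X|^2-|Y|^2$. The hyperplane lies $|a|/(2b)$ standard deviations from the mean. By (F1), both sides have mass at least $1/(2e)$ whenever $|a|\le b/e$. We show that this event has probability at least an absolute constant.

Otherwise its probability tends to zero along some sequence of distributions, in any dimensions. Take $\Sigma$ diagonal with entries $\lambda_1\ge\lambda_2\ge\cdots$, scaled so that $\sum\lambda_i^2=1$. Pass to a subsequence on which $\lambda_1$ and $\lambda_2$ converge.

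By (F4), $\operatorname{Var}|X|^2\le8$. The pigeonhole principle then gives
$$\mathsf P(|a|\le\delta)\ge c\delta\qquad(0<\delta\le1). \tag{13}$$
Also $b^2=2\sum\lambda_i^2W_i^2$, where $W$ is isotropic and log-concave. There are three cases.

- *$\lambda_2\to\lambda>0$.* By (F1), $\mathsf P(b\le e\delta)\le C\delta^2/\lambda^2$. For small fixed $\delta$, this and (13) give a contradiction.
- *$\lambda_2\to0$ and $\lim\lambda_1<1$.* The sum $\sum_{i\ge2}\lambda_i^2W_i^2$ has mean $1-\lambda_1^2$. By (F4), its variance is at most $8\lambda_2^2$. So $\mathsf P(b\le e\delta)\to0$ for small fixed $\delta$, and (13) again gives a contradiction.
- *$\lambda_1\to1$.* By (F4), $a=X_1^2-Y_1^2+o(1)$ in probability, and $b\ge\sqrt{\lambda_1}\,|X_1-Y_1|$. Fix a small $\delta$. By (F1), the event that $X_1\in[\delta/2,\delta]$ and $Y_1\in[-\delta,-\delta/2]$ has probability bounded below. On it, $|a|\le\delta^2+o(1)<b/e$, a contradiction. ∎

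#### 3.2.4 Proof of Theorem 4

We may assume $n_0<n$ and use (10). Fix a step $t<\sigma(v)$ and its hyperplane $H$, and put $N=nm_t$. Let $f$ be the density of $\mu_t$, translated to have mean zero, with $\Sigma$ and $s$ as in Lemma 12. Write $h=\operatorname{dist}(q,H)$.

If $H$ separates $q$ from its nearest neighbor, then the open ball $B(q,h)$ contains no sample point. So this step separates $Q$ from $\tilde x$ with probability at most
$$I=\int f(q)\exp\big(-N\mu_t(B(q,h))\big)\,dq .$$

Let $R=|q|+\sqrt{2\operatorname{tr}\Sigma}$, so that $\mu_t(B(q,R))\ge1/2$. For $\lambda=h/R\le1$, log-concavity gives
$$\mu_t(B(q,h))\ge\lambda^d\int_{B(q,R)}f(q)^{1-\lambda}f(x)^\lambda\,dx\ge\frac{\lambda^df(q)}{2\|f\|_\infty}.$$
Put $\theta=3/(2d)\le3/4$. By (F3), $f(q)^{1-\theta}\|f\|_\infty^\theta\le e^{3/2}f((1-\theta)q)$. Since $e^{-y}\le y^{-\theta}$, the integrand of $I$ on $\{h\le R\}$ is at most
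$$CN^{-\theta}h^{-3/2}R^{3/2}f((1-\theta)q).$$
The region $\{h>R\}$ contributes at most $e^{-N/2}$.

On any hyperplane parallel to $H$, we have $\int f\le1/s$ and $\int|z|^2f\le C\operatorname{tr}\Sigma/s$. The second bound follows from (F1), applied to the joint marginal of each coordinate and the normal direction. Also $(1-\theta)^{-d}\le C$. By Hölder's inequality, the integral of $R^{3/2}f((1-\theta)q)$ over such a hyperplane is at most $C(\operatorname{tr}\Sigma)^{3/4}/s$.

With $h_0=N^{-1/d}\sqrt{\operatorname{tr}\Sigma}$, we obtain
$$I\le e^{-N/2}+\frac Cs\int_0^\infty\min\{1,(h_0/h)^{3/2}\}\,dh\le e^{-N/2}+\frac{Ch_0}{s}.$$
By Lemma 12, the mean of $I$ over the pivots is at most $C\sqrt d\,(nm_t)^{-1/d}$. By Lemma 7(a), the sum over $t<\sigma(v)$ has mean at most $Cd^{3/2}n_0^{-1/d}$. This proves Theorem 4. ∎

## 4 CONCLUSIONS

For sampled data, the comparison tree needs no expansion condition. On every density its error converges to the same limit, which is set by the intrinsic dimension and the leaf size. We have determined this limit up to absolute constants.

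Several questions remain open. Theorem 1 gives no rate, and by Remark 5 any rate must depend on the density. Theorem 4 loses a factor $\sqrt d$ against Theorem 2, and we do not know whether this loss is needed. We also have no explicit bound on the number of trees in Corollary 3. It would be useful to know whether $e^{O(d)}$ trees with small leaves can replace one tree with leaves of size $d^{\Theta(d)}$.
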